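# Distributed High-Dimensional Quantile Regression with Unequal Machines: The Statistical Limit at Every Local Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear quantile model is observed on $m$ machines holding $n$ observations each. Every machine has its own unknown noise scale and its own unknown error law, which may depend on the covariates. For every $n$ and every profile of scales, we determine the minimax estimation rate and the beta-min threshold for support recovery up to constants, in high dimension and under explicit conditions on the total sample size. They are $\sqrt{s\log(p/s)/\mathcal J_n}$ and $\sqrt{\log p/\mathcal J_n}$, where $\mathcal J_n$ is an explicit function of the scales. A single method attains both without knowing the scales, and each machine sends one $p$-vector and a few counts per iteration. If the scales span a ratio $\kappa$, the worst-case cost of not knowing them is a factor $\kappa^{1/2}$ for $n=1$, $\kappa^{1/4}$ for $n=2$, $\sqrt{\log\kappa}$ for $n=3$, and a constant for $n\ge4$. Four observations per machine are therefore necessary and sufficient for the known-scale rate.

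## 1. Introduction

Data held by different hospitals, laboratories or devices are seldom equally accurate. A few sources may carry most of the information, and it is usually not known which ones. In high dimension a source with a handful of records cannot even assess its own accuracy, because it can fit those records exactly.

Quantile regression suits such data because it restricts one conditional quantile of the error and leaves the rest of its law free. Wang and Shen (2024) gave a distributed method for the sparse model that allows the error to depend on the covariates. They asked what the statistical limit of estimation is and how it depends on the number of machines. For identically distributed machines with large local samples, they obtained the rate of the pooled estimator.

When the machines differ, the pooled estimator is no longer the right benchmark, since it ignores which observations share a source. Three questions arise. *What is the limit for a given collection of unequal machines? How does it change when the data are spread over more machines with fewer observations each? Can a communication-efficient method reach it without being told which machines are accurate?*

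The answers rest on one formula. Let $\sigma_{(1)}\le\dots\le\sigma_{(m)}$ be the ordered noise scales and put

$$
\mathcal J_n(\boldsymbol\sigma)=n\sum_{k=1}^m\big(\sigma_{(k)}^{n-1}-\sigma_{(k-1)}^{n-1}\big)\,
\frac{\big(\sum_{j\ge k}\sigma_{(j)}^{-n}\big)^2}{\sum_{j\ge k}\sigma_{(j)}^{1-n}},
\tag{1}
$$

where $\sigma_{(0)}^{n-1}$ is read as $0$, also when $n=1$. For equal scales this is $N/\sigma^2$, with $N=mn$. In general it can be far below the known-scale information $W=n\sum_k\sigma_k^{-2}$. Our contributions are as follows.

**Methodology.** We weight the quantile score of an observation by a prediction of its kernel weight, made from other residuals on the same machine. The weights and the coefficients are refined together. No local estimator or local Hessian is used.

**Statistical limits.** The method attains the estimation rate and the beta-min condition given by $\mathcal J_n$ (Theorems 3.4 and 3.5). No estimator improves on either, even with unlimited communication (Theorem 3.6). The bounds match for each profile of scales separately.

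**Effect of the number of machines.** We find the worst-case ratio $W/\mathcal J_n$ for every $n$ (Theorem 4.1). It stays bounded exactly when $m\le N/4$.

### 1.1 Related Work

**Distributed quantile regression.** Chen et al. (2020) proposed a Newton-type method for errors independent of the covariates. Tan et al. (2022) and Wang and Shen (2024) allow dependence, and Chang et al. (2026) reduce communication by signed voting. These papers treat identically distributed machines. Yang et al. (2026) allow node-specific laws whose Hessians are uniformly comparable, and obtain the pooled rate. Wu and Shi (2026) study composite quantile regression with site-specific error laws and Byzantine workers, using local curvature matrices.

**Unknown unequal noise levels.** Efficient quantile regression weights each observation by its conditional density at the quantile (Newey and Powell, 1990). With small $n$ these weights are incidental parameters and cannot be estimated consistently. For a common normal mean, the estimator of Neyman and Scott (1948) keeps the fraction $(n-2)/n$ of the information.

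Chierichetti et al. (2014) began the finite-sample study of arbitrary unknown variances. Compton and Valiant (2024) showed that two Gaussian coordinates sharing a variance give nearly the known-variance rate. They filter on one coordinate and test on the other, which is the closest precedent for our weights. Compton and Schramm (2026) treat linear regression with one label per unknown variance. Our results show that the Gaussian thresholds fail under a quantile restriction alone: two observations lose a polynomial factor, and three still lose an unbounded one.

**Borrowed techniques.** Geometrically decreasing subgradient steps go back at least to Goffin (1977). Our support step is a form of iterative hard thresholding (Blumensath and Davies, 2009; Ndaoud, 2020). The form of the lower bound was suggested by Hoeffding's (1977) description of unbiased estimators of zero under moment restrictions, although the proof does not use it.

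### 1.2 Notations

We write $|\cdot|_q$ for the $\ell_q$-norm and $|a|_{(q)}=\max_{|A|\le q}|a_A|_2$. The operator $\lfloor\cdot\rfloor_\theta$ rounds each coordinate toward zero to a multiple of $\theta$. We put $\kappa=\sigma_{\max}/\sigma_{\min}$ and $0/0=0$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\tau$ and the constants in Assumptions 3.1–3.3. A subscript, as in $C_\gamma$, marks further dependence.

## 2. Methodology

### 2.1 The Linear Quantile Model with Unequal Machines

Machine $k$ holds $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ drawn from a law $P_k$, and the machines are independent. For a fixed $\tau\in(0,1)$,

$$
Y=X^{\mathrm T}\beta^*+\varepsilon,\qquad P_k(\varepsilon\le0\mid X)=\tau .
$$

The vector $X$ may include an intercept. The support $S$ of $\beta^*$ has at most $s$ elements, where $1\le s\le p$. On machine $k$ the error has scale $\sigma_k$, in the sense of Assumption 3.2 below. The laws $P_k$ and the profile $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$ are fixed and unknown.

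### 2.2 Weights from Companion Residuals

Wang and Shen (2024) use a kernel evaluated at an observation's residual as a proxy for its conditional density. This proxy enters their Hessian and cancels from their score. It cannot be placed in the score, since a weight that depends on the observation's own error generally makes the score biased. We use its regression on *other* residuals from the same machine.

Let $\nu=\min(n-1,3)$. Each machine forms $\lfloor n/(\nu+1)\rfloor$ disjoint blocks of size $\nu+1$, so there are $M\ge N/7$ blocks in all. Block $i$ has one *target* $(X_i,Y_i)$ and $\nu$ *companions*. It also has an independent fair coin $\zeta_i\in\{0,1\}$. Targets with $\zeta_i=0$ are reserved for support recovery.

Fix a vector $\beta$ and a radius $\delta$. Let $e_i=Y_i-X_i^{\mathrm T}\beta$ and $\psi_i(\beta)=\mathbf 1(e_i\le0)-\tau$. Let $R_i$ be the largest absolute residual of the companions, with $R_i=0$ if $\nu=0$. With $b_l=3\cdot2^l\delta$ and $L=\lceil\log_2N\rceil$, form the bins

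$$
\mathcal B_0=\{i:R_i\le b_0\},\qquad \mathcal B_l=\{i:b_{l-1}<R_i\le b_l\},\quad 1\le l\le L .
$$

Put $N_l=|\mathcal B_l|$ and $A_l=\sum_{i\in\mathcal B_l}\zeta_i\mathbf 1(|e_i|\le3\delta)$. A block in $\mathcal B_l$ has weight $w_i=A_l/N_l\in[0,1]$, and a block in no bin has weight zero. Define

$$
\widehat I=\sum_l\frac{A_l^2}{N_l}=\sum_iw_i^2=\sum_iw_i\zeta_i\mathbf 1(|e_i|\le3\delta),
\qquad g=\sum_iw_i\zeta_iX_i\psi_i(\beta).
\tag{2}
$$

The number $\widehat I$ measures both the slope and the variance of $g$. It supplies the step size and the stopping rule.

### 2.3 Distributed Estimation and Support Recovery

The algorithms use constants $\eta,\gamma\in(0,1/4)$ and an integer $K\ge3$.

> **Algorithm 1 (estimation).** Input: $s$, a complexity level $d$, a radius $\delta_0$ and an iteration limit $T$. Put $\beta_0=0$ and $\delta_t=(1-\gamma)^t\delta_0$. For $t=0,\dots,T-1$:
>
> 1. Broadcast $(\beta_t,\delta_t)$, collect the local contributions to $N_l$ and $A_l$, and compute $\widehat I_t$.
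> 2. If $\widehat I_t<Kd$, return $(\widehat\beta,\widehat\delta)=(\beta_t,\delta_t)$.
> 3. Broadcast the ratios $A_l/N_l$, collect the local contributions to $g_t$, and set
> $$\beta_{t+1}=\big\lfloor\beta_t-\eta\,\delta_t\,g_t/\widehat I_t\big\rfloor_{\gamma\delta_t/\sqrt s}.$$
>
> If the loop finishes, return $(\beta_T,\delta_T)$.

> **Algorithm 2 (support recovery).** Let $\delta_\circ$, $\widehat I_\circ$ and $w_i^\circ$ come from the last iteration of Algorithm 1 with $\widehat I_t\ge Ksd$. If there is none, return $\widehat\beta$. Put
> $$\lambda=\max\Big\{\frac{\delta_\circ}{s},\frac{\widehat\delta}{\sqrt s}\Big\},\qquad
> \widetilde g(\beta)=\frac{\delta_\circ}{\widehat I_\circ}\sum_i(1-\zeta_i)w_i^\circ X_i\psi_i(\beta).$$
> Let $\mathcal T$ set to zero all coordinates of absolute value below $\lambda$. Starting from $\widehat\beta$, repeat
> $$\beta\leftarrow\big\lfloor\mathcal T\big(\beta-\eta\widetilde g(\beta)\big)\big\rfloor_{\lambda/(Ks)}$$
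> $\lceil\gamma^{-1}\log(5\sqrt s)\rceil$ times, and return the result $\widetilde\beta$.

**Complexity.** In one iteration a machine sends at most $p+2(L+1)$ numbers and performs $O(np+L)$ operations. No $p\times p$ matrix is formed.

## 3. Statistical Guarantees

The following conditions are imposed on every machine, with the same constants.

**Assumption 3.1.** For every unit vector $v$, $c_0\le\mathbb E_k(X^{\mathrm T}v)^2\le1$ and $\mathbb E_k\exp\{(X^{\mathrm T}v)^2/C_0^2\}\le2$.

**Assumption 3.2.** Given $X$, the variable $\varepsilon/\sigma_k$ has a density $f_k(\cdot\mid X)$ that is at most $f_2$ everywhere and at least $f_1>0$ on $[-1,1]$.

**Assumption 3.3.** The density $f_k(\cdot\mid X)$ is Lipschitz with constant $f_3$.

These are the usual conditions of quantile regression, each applied at the machine's own scale. The upper bound $1$ in Assumption 3.1 is a normalization. The errors need not be symmetric, unimodal or integrable.

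At radius $\delta$, scales below $\delta$ are hidden by the estimation error. We therefore define

$$
\mathcal I(\delta)=\delta^2\mathcal J_n(\sigma_1\vee\delta,\dots,\sigma_m\vee\delta),
\qquad N_*=\inf_{\delta\ge\sigma_{\min}}\mathcal I(\delta).
$$

The number $N_*$ is an effective sample size. By definition,

$$
\mathcal I(\delta)\ge\min(N_*,\delta^2\mathcal J_n),\qquad \sigma_{\min}^2\mathcal J_n\ge N_* .
\tag{3}
$$

Lemma A.1 gives $N_*\ge N/\kappa^2$ for all $n$, and

$$
\mathcal I(\delta)\ge\tfrac34\,n\sum_k\min(1,\delta/\sigma_k)^2\qquad\text{for }n\ge4 .
\tag{4}
$$

Throughout, $\eta$ is fixed small enough, then $\gamma$ small enough, then $K$ large enough. These choices, and the constants $C_1,C_2$ below, depend only on $\tau$ and the constants in the assumptions.

**Theorem 3.4 (estimation).** *Let Assumptions 3.1 and 3.2 hold, let $|\beta^*|_2\le\delta_0$, and let $d\ge s\log(ep/s)+\log N$. There is a constant $C_1$ with the following property. If $\mathcal I(\delta)\ge C_1d$ for all $\delta\ge r$, then with probability at least $1-2Te^{-d}$,*

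$$
|\widehat\beta-\beta^*|_2\le\widehat\delta\le\max\{r,(1-\gamma)^T\delta_0\}.
$$

*In particular, if $N_*\ge C_1d$, one may take $r=\sqrt{C_1d/\mathcal J_n}$.*

Thus $O(\log(\delta_0/r))$ iterations suffice, and nothing is required of the local sample size.

For $n\ge4$ the spread of the scales is irrelevant. Put $k_0=\lceil4C_1d/(3n)\rceil$ and suppose only that $k_0\le m$. By (4) we may take

$$
r^2=\frac{4C_1d}{3n\sum_k(\sigma_k\vee\sigma_{(k_0)})^{-2}},
$$

because this $r$ is at most $\sigma_{(k_0)}$. This is the known-scale rate after capping the precision of the $O(d)$ most accurate observations.

**Theorem 3.5 (support recovery).** *Let Assumptions 3.1–3.3 hold. Put $\ell=\log(epN)$ and $d=s\ell$. Let $\delta_0\ge\max(|\beta^*|_2,\sigma_{\min})$ and $(1-\gamma)^T\delta_0\le\mathcal J_n^{-1/2}$. There is a constant $C_2$ such that, if*

$$
N_*\ge C_2s^3\ell\qquad\text{and}\qquad\min_{j\in S}|\beta_j^*|\ge C_2\sqrt{\ell/\mathcal J_n},
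$$

*then $\operatorname{sign}(\widetilde\beta)=\operatorname{sign}(\beta^*)$ with probability at least $1-2Te^{-d}-2e^{-\ell}$.*

For equal scales $N_*=N$. Compared with Wang and Shen (2024), Theorem 3.5 then needs no irrepresentable condition and no initial estimator, and it limits the sparsity through $N$ instead of $n$. It uses logarithmically many rounds, where they use a constant number.

We now show that $\mathcal J_n$ is the right quantity for each profile. Let $G_{\boldsymbol\sigma}$ be the empirical distribution function of the scales. Define a set of profiles $\mathcal N(\boldsymbol\sigma)$ as follows.

- For $n\ge4$, $\mathcal N(\boldsymbol\sigma)=\{\boldsymbol\sigma\}$, so the estimator knows every machine's scale.
- For $n\le3$, it consists of the profiles $\boldsymbol\sigma'$ with entries taken from those of $\boldsymbol\sigma$ and $\|G_{\boldsymbol\sigma'}-G_{\boldsymbol\sigma}\|_\infty\le2/\sqrt m$. The estimator knows the distribution of the scales up to sampling error, but not their assignment to machines.

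Let $\mathcal P(\boldsymbol\sigma)$ be the set of $s$-sparse models that satisfy Assumptions 3.1–3.3 with a profile in $\mathcal N(\boldsymbol\sigma)$.

**Theorem 3.6 (lower bounds).** *Let $C_0\ge2$. Let $f_1$ be small enough and $f_2,f_3$ large enough, depending only on $\tau$. Suppose that $p\ge Cs$ and, if $n\le3$, that $N\ge C\kappa^{32}s^2\log p$. Then $\mathcal J_n(\boldsymbol\sigma')\asymp\mathcal J_n(\boldsymbol\sigma)$ on $\mathcal N(\boldsymbol\sigma)$, and every estimator $\check\beta$ based on all the data satisfies*

$$
\sup_{\mathcal P(\boldsymbol\sigma)}\mathbb P\bigg(|\check\beta-\beta^*|_2\ge c\sqrt{\frac{s\log(p/s)}{\mathcal J_n(\boldsymbol\sigma)}}\bigg)\ge\frac12 .
$$

*Moreover, every estimator of $S$ errs with probability at least $1/2$ on some model in $\mathcal P(\boldsymbol\sigma)$ with $\min_{j\in S}|\beta_j^*|\ge c\sqrt{\log p/\mathcal J_n(\boldsymbol\sigma)}$.*

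The upper and lower bounds agree up to constants when $\log N\lesssim s\log(p/s)$ for estimation, and when $\log N\lesssim\log p$ for support recovery.

For $n\le3$ the proof uses the dependence between errors and covariates that Wang and Shen (2024) permit. Noisy machines are given small covariate-dependent deformations that leave their quantile unchanged. These cancel the fine-scale trace that accurate machines leave in the data.

## 4. Effect of the Local Sample Size

By Section 3, not knowing the scales multiplies both the estimation error and the beta-min threshold by $\sqrt{W/\mathcal J_n}$.

**Theorem 4.1.** *Let $\kappa\ge2$ and $m\ge6\kappa^2$. Over all profiles in $[1,\kappa]^m$, the supremum of $\sqrt{W/\mathcal J_n}$ has the following order, up to absolute constants.*

| Observations per machine | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| Worst-case loss | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $\sqrt{\log\kappa}$ | $1$ |

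Theorem 3.6 allows $\kappa$ to be a small power of $N$. The unavoidable loss is then polynomial in $N$ for $n\le2$ and of order $\sqrt{\log N}$ for $n=3$.

The case $n=1$ describes observations with no grouping, and $\mathcal J_1$ gives the familiar sandwich rate of unweighted quantile regression. Knowing which observations share a machine can therefore reduce the error by a factor of order $\sqrt\kappa$. Groups of four already deliver the whole gain.

## 5. Conclusion

The statistical limit of sparse quantile regression on unequal machines is given by (1), and a method with vector messages reaches it. Up to constants, the limit coincides with the known-scale rate as soon as each machine holds four observations.

The method needs an upper bound on the sparsity and on $|\beta^*|_2$, and its tuning constants depend on those in the assumptions. We have not optimized the number of rounds or the exponent $32$, and we report no simulations. For $n\le3$ and scales spread more widely than Theorem 3.6 allows, Theorem 3.4 still applies, but we do not claim that it is optimal.

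## References

- Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27.
- Chang, J., Jiang, Y., Yang, L. and Zhou, W.-X. (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.
- Chen, X., Liu, W., Mao, X. and Yang, Z. (2020). Distributed high-dimensional regression under a quantile loss function. *JMLR* 21.
- Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. *SODA*.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*.
- Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. *Math. Programming* 13.
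- Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. Preprint.
- Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* 6.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Tan, K. M., Battey, H. and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *JMLR* 23.
- Wang, C. and Shen, Z. (2024). Distributed high-dimensional quantile regression: estimation efficiency and support recovery. *ICML*. arXiv:2405.07552.
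- Wu, X. and Shi, J. Q. (2026). Heterogeneity-calibrated Byzantine-robust distributed composite quantile regression. arXiv:2609.19701.
- Yang, C., Shi, J. and Zhu, Z. (2026). Decentralized sparse quantile regression. arXiv:2611.04612.

## A. Proof of the Main Results

### A.1 Some Technical Lemmas

Let $G$ be a law on $[1,\kappa]$ and let $\sigma\sim G$. For an integer $\nu\ge0$, let $U$ be the maximum of $\nu$ independent uniform variables on $[0,1]$, independent of $\sigma$, with $U=0$ if $\nu=0$. Define

$$
h(x)=\mathbb E(\sigma^{-1}\mid\sigma U=x),\qquad J_\nu(G)=\mathbb E\,h(\sigma U)^2=\mathbb E\{h(\sigma U)/\sigma\}.
$$

For $\nu=0$, $h$ is the constant $\mathbb E\sigma^{-1}$. For $\nu\ge1$, put $\Lambda_j(x)=\mathbb E\{\sigma^{-j}\mathbf 1(\sigma\ge x)\}$. Then $\sigma U$ has density $\nu x^{\nu-1}\Lambda_\nu(x)$, and

$$
h=\frac{\Lambda_{\nu+1}}{\Lambda_\nu},\qquad J_\nu(G)=\int_0^\kappa\frac{\Lambda_{\nu+1}(x)^2}{\Lambda_\nu(x)}\,\nu x^{\nu-1}dx .
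\tag{5}
$$

Since $h(x)$ is a weighted average of $1/\sigma$ over $\{\sigma\ge x\}$, it is nonincreasing, constant on $[0,1]$, and at most $\min(1,1/x)$.

Comparing (1) and (5) gives $\mathcal J_n(\boldsymbol\sigma)=NJ_{n-1}(G_{\boldsymbol\sigma})$. Both sides are homogeneous of degree $-2$ in the scales, so the normalization to $[1,\kappa]$ loses nothing.

**Lemma A.1.**

1. *$J_\nu(G)=\max_\phi\mathbb E\{2\phi(\sigma U)/\sigma-\phi(\sigma U)^2\}=\max_\phi[\mathbb E\{\phi(\sigma U)/\sigma\}]^2/\mathbb E\phi(\sigma U)^2$, and $\phi=h$ attains both maxima.*
2. *$\kappa^{-2}\le J_\nu(G)\le\mathbb E\sigma^{-2}$, and $J_\nu(G)\ge\frac34\mathbb E\sigma^{-2}$ for $\nu\ge3$.*
3. *$|J_\nu(G)-J_\nu(G')|\le3\|G-G'\|_\infty$ for laws $G,G'$ on $[1,\kappa]$.*

*Proof.* Part 1 is the projection property of conditional expectation. The first claim of part 2 follows from Jensen's inequality. For the second, take $\phi(x)=1/x$ and note that

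$$
\frac{(\mathbb EU^{-1})^2}{\mathbb EU^{-2}}=\frac{\nu(\nu-2)}{(\nu-1)^2}\ge\frac34 .
$$

For part 3, restrict the first maximum to nonincreasing $\phi$ with values in $[0,1]$. The function $\sigma\mapsto\mathbb E_U\{2\phi(\sigma U)/\sigma-\phi(\sigma U)^2\}$ then has total variation at most $3$, and integration by parts finishes the proof. ∎

**Lemma A.2.** *Let $(X,Y)$ come from a machine of scale $\sigma$. Let $\beta=\beta^*+\delta u$ with $|u|_2\le1$. Put $\mu=\min(1,\delta/\sigma)$, $e=Y-X^{\mathrm T}\beta$ and $\psi=\mathbf 1(e\le0)-\tau$. Then*

$$
\mathbb P(|e|\le x)\asymp\min(1,x/\sigma)\ \text{ for }x\ge3\delta,\qquad
|\mathbb EX\psi|_2\le C\mu,\qquad u^{\mathrm T}\mathbb EX\psi\ge c\mu|u|_2^2 .
$$

*Proof.* Put $z=X^{\mathrm T}u$. The density bound gives $\mathbb P(|e|\le x)\le2f_2x/\sigma$. Also

$$
\mathbb P(|e|\le x)\ge\mathbb P(|z|\le2,\ |\varepsilon|\le x/3)\ge\tfrac32f_1\min\{1,x/(3\sigma)\}.
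$$

Next, $\mathbb E(\psi\mid X)$ has the sign of $z$, and

$$
f_1\mu\min(1,|z|)\le|\mathbb E(\psi\mid X)|\le\mu(1+f_2|z|).
$$

The upper bound gives the second claim. The Paley–Zygmund inequality gives $\mathbb P(z^2\ge c_0|u|_2^2/2)\ge c$, so the lower bound gives the third. ∎

From now until Section A.4, $\nu=\min(n-1,3)$ and $\sigma_i$ denotes the scale of block $i$. Put $q=\lceil4s/\gamma^2\rceil$, $\delta_{-1}=\delta_0/(1-\gamma)$, and

$$
\Gamma_t=\{\beta\in(\gamma\delta_{t-1}/\sqrt s)\mathbb Z^p:\ |\beta-\beta^*|_2\le\delta_t\}.
$$

For a fixed pair $(\beta,\delta_t)$, write $\mu_i=\min(1,\delta_t/\sigma_i)$ and $\bar g=\frac12\sum_iw_i\,\mathbb E\{X_i\psi_i(\beta)\}$.

**Lemma A.3.** *For each $t$ there is an event $\mathcal E_t$ of probability at least $1-2e^{-d}$, not involving the reserved targets, on which the following hold at $(\beta,\delta_t)$ for all $\beta\in\Gamma_t$.*

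1. *If $\widehat I\ge Kd$, then $\sum_iw_i\mu_i\asymp\sum_i(1-\zeta_i)w_i\mu_i\asymp\widehat I$ and $|g-\bar g|_{(q)}\le\gamma\widehat I$.*
2. *If $\mathcal I(\delta_t)\ge C_\gamma d$, then $\widehat I\ge c\,\mathcal I(\delta_t)$.*

*The constant $c$ and the constants in $\asymp$ do not depend on $\eta$, $\gamma$ or $K$.*

*Proof.* **Counting.** Measure lengths in lattice units and let $\beta^\sharp$ be a lattice point nearest to $\beta^*$. For $\beta\in\Gamma_t$, the integer vector $\beta-\beta^\sharp$ satisfies

$$
|\beta-\beta^\sharp|_1\le|\beta-\beta^\sharp|_2^2\le(\sqrt s/\gamma+\sqrt s/2)^2\le q .
$$

Hence $|\Gamma_t|\le\binom{2p+q}{q}\le e^{C_\gamma d}$. Taking a $1/2$-net on each support gives a set $\mathcal V$ of at most $e^{C_\gamma d}$ unit vectors such that $|a|_{(q)}\le2\max_{v\in\mathcal V}v^{\mathrm T}a$ for all $a$.

**Part 1.** Fix $\beta$ and condition on the companions, which fixes the bins. Let $\xi_i$ be the centered version of one of

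$$
\zeta_i\mathbf 1(|e_i|\le3\delta_t),\qquad(1-\zeta_i)\mu_i,\qquad\zeta_i\psi_i(\beta)X_i^{\mathrm T}v\quad(v\in\mathcal V).
$$

The sums $Z_l=N_l^{-1/2}\sum_{i\in\mathcal B_l}\xi_i$ are independent and have bounded sub-Gaussian norms. Therefore $\mathbb E\exp(c\sum_lZ_l^2)\le2^{L+1}$. Since $L+1\le Cd$, Markov's inequality and a union bound show that, with probability at least $1-e^{-d}$,

$$
\sum_lZ_l^2\le C_\gamma d
\tag{6}
$$

for all $\beta\in\Gamma_t$ and all these choices of $\xi_i$. The weights are constant on bins, so the Cauchy–Schwarz inequality gives

$$
\Big|\sum_iw_i\xi_i\Big|\le\big(C_\gamma d\,\widehat I\,\big)^{1/2}.
$$

If $\widehat I\ge Kd$, the right side is at most $(C_\gamma/K)^{1/2}\widehat I$. For large $K$, the first choice of $\xi_i$, together with (2) and Lemma A.2, yields $\sum_iw_i\mu_i\asymp\widehat I$. The other two choices yield the remaining claims.

**Part 2.** Rescale so that $\delta_t=1$. Let $G$ be the empirical law of $\widetilde\sigma_i=\sigma_i\vee1=1/\mu_i$, and let $h$ be as above. Put

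$$
I_0=MJ_\nu(G)=\sum_i\mu_i\,\mathbb Eh(\widetilde\sigma_iU)=\sum_i\mathbb Eh(\widetilde\sigma_iU)^2 .
$$

By Lemma A.1 and $M\ge N/7$, we have $I_0\ge\mathcal I(\delta_t)/10$.

Suppose that $\nu\ge1$. Let $\bar h$ equal $h(b_l/6)$ on the $l$-th bin interval and zero beyond $b_L$. The properties of $h$ give

$$
h(x)-1/N\le\bar h(x)\le h(x/6).
$$

Both $\bar h$ and $\bar h^2$ are nonnegative combinations of the indicators $\mathbf 1(x\le b_l)$. Lemma A.2 gives $\mathbb P(R_i\le b_l)\asymp\mathbb P(\widetilde\sigma_iU\le b_l)$. The density of $U/6$ is at most $6^\nu$ times that of $U$. These facts imply

$$
\sum_i\mu_i\,\mathbb E\bar h(R_i)\ge c(I_0-1),\qquad\sum_i\mathbb E\bar h(R_i)^2\le CI_0 .
$$

For $\nu=0$ the same bounds hold with the constant $\bar h=h$.

The variables $\mu_i\bar h(R_i)$ are independent and lie in $[0,1]$, as do the variables $\bar h(R_i)^2$. By Chernoff's inequality, outside an event of probability $2e^{-cI_0}$,

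$$
\sum_i\mu_i\bar h(R_i)\ge cI_0,\qquad\sum_i\bar h(R_i)^2\le CI_0 .
$$

When $\mathcal I(\delta_t)\ge C_\gamma d$, these hold for all $\beta\in\Gamma_t$ with probability at least $1-e^{-d}$. Put $a_l=\sum_{i\in\mathcal B_l}\mu_i$. By the Cauchy–Schwarz inequality,

$$
\sum_l\frac{a_l^2}{N_l}\ge\frac{\{\sum_i\mu_i\bar h(R_i)\}^2}{\sum_i\bar h(R_i)^2}\ge cI_0 .
$$

Given the companions, $A_l$ has mean at least $ca_l$. So (6) and the triangle inequality give $\widehat I^{1/2}\ge cI_0^{1/2}-(C_\gamma d)^{1/2}$. Part 2 follows after enlarging the constant $C_\gamma$ in its hypothesis. ∎

### A.2 Proof of Theorem 3.4

Work on $\mathcal E=\bigcap_{t<T}\mathcal E_t$. We show by induction that every iterate satisfies $\beta_t\in\Gamma_t$. This is true for $t=0$.

Suppose that $\beta_t\in\Gamma_t$ and $\widehat I_t\ge Kd$, and put $u=(\beta_t-\beta^*)/\delta_t$. Lemmas A.2 and A.3 give $|\bar g|_2\le C\widehat I_t$ and $u^{\mathrm T}\bar g\ge c\widehat I_t|u|_2^2$. For small $\eta$,

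$$
|u-\eta\bar g/\widehat I_t|_2^2\le(1-2c\eta)|u|_2^2+C^2\eta^2\le1-c\eta .
$$

Take $\gamma\le c\eta/6$, so that this norm is at most $1-3\gamma$. By Lemma A.3, the unrounded update $\beta'=\beta_t-\eta\delta_tg_t/\widehat I_t$ satisfies

$$
|\beta'-\beta^*|_{(q)}\le(1-2\gamma)\delta_t .
$$

Consequently fewer than $s/\gamma^2$ coordinates of $\beta'$ outside $S$ reach $\gamma\delta_t/\sqrt s$ in absolute value. The set $S\cup\operatorname{supp}(\beta_{t+1})$ therefore has at most $q$ elements. Rounding does not increase the error outside $S$, and it moves the coordinates in $S$ by at most $\gamma\delta_t$ in $\ell_2$-norm. Hence $|\beta_{t+1}-\beta^*|_2\le(1-\gamma)\delta_t$, so $\beta_{t+1}\in\Gamma_{t+1}$.

This proves $|\widehat\beta-\beta^*|_2\le\widehat\delta$. With the constants of Lemma A.3(2), put $C_1=\max(C_\gamma,K/c)$. Then for every $a\ge1$,

$$
\mathcal I(\delta_t)\ge C_1ad\quad\Longrightarrow\quad\widehat I_t\ge Kad .
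\tag{7}
$$

Taking $a=1$ shows that the stopping rule is not triggered while $\delta_t\ge r$. The last statement of the theorem follows from (3). ∎

### A.3 Proof of Theorem 3.5

**The threshold.** Work on $\mathcal E$. Since $\mathcal I(\delta_0)\ge N_*\ge C_1sd$, (7) shows that the iteration selected in Algorithm 2 exists. The next radius is either $\delta_T$ or one at which $\widehat I<Ksd$. In both cases (3) and (7) give $\delta_\circ\le C_Ks\sqrt{\ell/\mathcal J_n}$. Together with Theorem 3.4,

$$
\lambda\le C_K\sqrt{\ell/\mathcal J_n}.
$$

By (3), a large enough $C_2$ therefore ensures

$$
s^{3/2}\lambda\le\sigma_{\min}/K,\qquad\min_{j\in S}|\beta_j^*|\ge2\lambda/\gamma .
\tag{8}
$$

In particular $\delta_\circ\le s\lambda\le\sigma_{\min}$.

Condition on everything except the reserved targets. These remain independent with their original laws. The weights $v_i=(1-\zeta_i)w_i^\circ\in[0,1]$ are now fixed, and by Lemma A.3,

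$$
\sum_iv_i^2\le\widehat I_\circ,\qquad\sum_iv_i\delta_\circ/\sigma_i\asymp\widehat I_\circ,\qquad\widehat I_\circ\ge Ks^2\ell .
$$

Writing $f_i$ for the standardized conditional density on block $i$, put

$$
H=\frac{\delta_\circ}{\widehat I_\circ}\sum_i\frac{v_i}{\sigma_i}\,\mathbb E\{f_i(0\mid X_i)X_iX_i^{\mathrm T}\}.
$$

Its eigenvalues lie in $[c,C]$. The choices of $\eta$ and $\gamma$ can therefore also ensure $\|I_p-\eta H\|_{op}\le1-2\gamma$.

**The linearized oracle.** Put $\xi=\widetilde g(\beta^*)$. Define $\beta^o$ by $\beta^o_S=\beta_S^*-H_{SS}^{-1}\xi_S$ and $\beta^o_{S^c}=0$, and put $z=\xi+H(\beta^o-\beta^*)$. Then $z_S=0$.

Each coordinate of $\beta^o-\beta^*$ and of $z$ has the form $a^{\mathrm T}\xi$ with $a$ fixed and $|a|_2\le C$. Such a variable is centered and has sub-Gaussian norm at most $C\delta_\circ\widehat I_\circ^{-1/2}\le C\lambda(K\ell)^{-1/2}$. So, with probability at least $1-e^{-\ell}$,

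$$
|\beta^o-\beta^*|_\infty\vee|z|_\infty\le C\lambda/\sqrt K\le\gamma\lambda .
\tag{9}
$$

**The remainder.** Put $\Delta=\beta-\beta^*$ and $\rho(\beta)=\widetilde g(\beta)-\xi-H\Delta$. Let $\Gamma$ consist of $\widehat\beta$ and of all $5s$-sparse points of $(\lambda/(Ks))\mathbb Z^p$ with $|\Delta|_2\le3\sqrt s\lambda$. Then $\log|\Gamma|\le Cs\ell\log K$.

Assumption 3.3 gives $|\mathbb E\rho(\beta)|_2\le C|\Delta|_2^2/\sigma_{\min}$. For a unit vector $a$ and an integer $j\ge2$,

$$
\mathbb E\big|X_i^{\mathrm T}a\{\psi_i(\beta)-\psi_i(\beta^*)\}\big|^j
\le\frac{f_2}{\sigma_i}\,\mathbb E|X_i^{\mathrm T}a|^j|X_i^{\mathrm T}\Delta|\le j!\,C^j\frac{|\Delta|_2}{\sigma_{\min}} .
$$

Apply Bernstein's inequality at level $x=Cs\ell\log K$, with a union bound over $\Gamma$ and a $1/2$-net of the $5s$-sparse unit vectors. With probability at least $1-e^{-\ell}$, for all $\beta\in\Gamma$,

$$
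|\rho(\beta)|_{(5s)}\le C\bigg\{\frac{|\Delta|_2^2}{\sigma_{\min}}+\delta_\circ\sqrt{\frac{x|\Delta|_2}{\widehat I_\circ\sigma_{\min}}}+\frac{\delta_\circ x}{\widehat I_\circ}\bigg\}\le\frac{C\lambda}{\sqrt K}.
\tag{10}
$$

The last step uses (8), $\delta_\circ\le s\lambda$ and $\widehat I_\circ\ge Ks^2\ell$.

**Contraction.** Suppose that $\beta\in\Gamma$ and $E:=|\beta-\beta^o|_2\le2\sqrt s\lambda$. By (9) this holds for $\widehat\beta$. Write

$$
u=\beta-\eta\widetilde g(\beta)=\beta^o+y-\eta z,\qquad y=(I_p-\eta H)(\beta-\beta^o)-\eta\rho(\beta).
$$

We claim that $|\mathcal T(u)_j-\beta^o_j|\le|y_j|/(1-\gamma)$ for every $j$.

- If $j\notin S$ is removed, the left side is zero. If $j\in S$ is kept, it equals $|y_j|$.
- If $j\notin S$ is kept, then $|y_j|\ge|u_j|-\gamma\lambda\ge(1-\gamma)|u_j|$.
- If $j\in S$ is removed, then $|y_j|\ge|\beta_j^o|-\lambda\ge(1-\gamma)|\beta_j^o|$, by (8) and (9).

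The claim and (10) give

$$
|\mathcal T(u)-\beta^o|_{(5s)}\le(1-\gamma)E+C\lambda/\sqrt K\le2\sqrt s\lambda .
$$

Nonzero coordinates of $\mathcal T(u)$ are at least $\lambda$ in absolute value, so at most $4s$ of them lie outside $S$. The displayed bound therefore holds for the full $\ell_2$-norm. Rounding adds at most $\sqrt5\lambda/K$. For large $K$, the new error is at most $(1-\gamma)E+\gamma\lambda/2\le2\sqrt s\lambda$, and the new iterate lies in $\Gamma$.

After the prescribed number of steps, $|\widetilde\beta-\beta^o|_2\le2\lambda/5+\lambda/2<\lambda$. Since $\lambda$ is a multiple of the grid spacing, every nonzero coordinate of $\widetilde\beta$ is at least $\lambda$ in absolute value. Hence $\widetilde\beta_{S^c}=0$. On $S$ we have $|\widetilde\beta_j-\beta_j^*|<2\lambda\le|\beta_j^*|$, so the signs agree. ∎

### A.4 Proof of Theorem 3.6

Take $\sigma_{\min}=1$, and let the coordinates of $X$ be independent random signs, so that Assumption 3.1 holds. We construct laws $Q_\beta$ for the whole sample such that

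$$
\mathrm{KL}(Q_\beta\,\|\,Q_0)\le C\mathcal J_n|\beta|_2^2 .
\tag{11}
$$

For $n\ge4$, let $\varepsilon/\sigma_k$ be normal with variance one and $\tau$-quantile zero. The divergence is $W|\beta|_2^2/2$, and $W\le\frac43\mathcal J_n$. For $n\le3$, Steps 1–3 prove (11) when $|\beta|_1\le c\kappa^{-15}$. Write $\nu=n-1$, $G=G_{\boldsymbol\sigma}$ and $J=J_\nu(G)$.

**Step 1: the machines.** Fix a Lipschitz density $\varphi$ with $\tau$-quantile zero that is supported in some interval $[-a_0,a_0]$, constant on $[-2,2]$, and monotone on each side of zero. A trapezoid will do. Fix an odd Lipschitz function $\chi$, supported on $1\le|y|\le2$, with $\int_0^\infty\chi=1$. Then $|\chi|\le C\varphi$. Write $\varphi_\sigma=\sigma^{-1}\varphi(\cdot/\sigma)$ and $\chi_\sigma=\sigma^{-1}\chi(\cdot/\sigma)$.

Each machine independently draws a type $\theta=(\omega,a,\sigma,\sigma')$. Here $\omega\sim G$ will be its scale, $a$ is uniform on $\{0,1,2\}$, and $\omega$, $a$ and $(\sigma,\sigma')$ are independent. We take $\sigma\sim G$. If $\nu=0$, then $\sigma'$ is an independent draw from $G$. If $\nu\ge1$, its conditional law is

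$$
\mathbf 1(\sigma'\ge\sigma)\,\frac{(\sigma')^{-\nu}}{\Lambda_\nu(\sigma)}\,G(d\sigma').
\tag{12}
$$

Put $\alpha=1/(6\kappa^2)$. Let $\pi_0,\pi_1,\pi_2$ be the Lagrange coefficients for which $P(1/\alpha)=\sum_a\pi_aP(a)$ for every polynomial $P$ of degree at most two. They satisfy $|\pi_a|\le\alpha^{-2}$. Define

$$
f_\theta=(1-a\alpha)\{(1-\alpha)\varphi_\omega+\alpha\varphi_\kappa\}+a\alpha\,\varphi_\sigma,
\qquad
B_\theta=f_\theta(0)\chi_\omega+3\pi_a\,\varphi_\sigma(0)\,(\chi_{\sigma'}-\chi_\sigma).
$$

The product density $f_\theta^{\otimes\nu}$ is a polynomial in $a$ of degree at most two, and its value at $a=1/\alpha$ is $\varphi_\sigma^{\otimes\nu}$. Thus

$$
\mathbb E_a\big(3\pi_af_\theta^{\otimes\nu}\big)=\varphi_\sigma^{\otimes\nu}.
\tag{13}
$$

On a machine of type $\theta$, let $Y$ have conditional density $f_\theta+zB_\theta$, where $z=X^{\mathrm T}\beta$. Note that $|z|\le c\kappa^{-15}$.

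We check that this is a model of scale $\omega$. We have $f_\theta\ge(1-3\alpha)\varphi_\omega\ge\varphi_\omega/2$ and $f_\theta\ge\alpha\varphi_\kappa/2$. The function $B_\theta$ is supported in $[-2\kappa,2\kappa]$, integrates to zero, and has supremum and Lipschitz constant at most $C\kappa^4$. Hence

$$
|B_\theta|\le C\kappa^7f_\theta ,
\tag{14}
$$

and $f_\theta+zB_\theta$ is a density lying between $f_\theta/2$ and $3f_\theta/2$. It is at most $3\varphi(0)/\omega$ everywhere and at least $\varphi(0)/(4\omega)$ on $[-2\omega,2\omega]$. Its Lipschitz constant is at most $C(\omega^{-2}+\alpha+|z|\kappa^4)\le C\omega^{-2}$.

On $[-1,1]$, $f_\theta$ is constant and $B_\theta$ vanishes. Also $\int_{-\infty}^0B_\theta=-f_\theta(0)$. Therefore

$$
\mathbb P(Y\le z\mid X)=\tau+zf_\theta(0)-zf_\theta(0)=\tau .
$$

So $\varepsilon=Y-z$ satisfies the quantile restriction and Assumptions 3.2–3.3 with scale $\omega$ and constants depending only on $\tau$. Let $Q_\beta$ be the law of the sample, averaged over the types.

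**Step 2: cancellation.** Under $\beta=0$, the responses of one machine have density $q_0=\mathbb Ef_\theta^{\otimes n}$. Put $D(y_1;y_{-1})=\mathbb E\{B_\theta(y_1)f_\theta^{\otimes\nu}(y_{-1})\}$. Expanding the product and using (14), their density under $\beta$ given the covariates is

$$
q_0(y)+\sum_{j=1}^nz_jD(y_j;y_{-j})+\mathrm{Rem}(y),\qquad|\mathrm{Rem}|\le C\kappa^{-1}q_0\sum_j|z_j| .
$$

The Kullback–Leibler divergence is at most the chi-square divergence. Since $\mathbb Ez_j^2=|\beta|_2^2$ and $\kappa^{-2}\le J$, (11) will follow from

$$
\int D^2/q_0\le CJ .
\tag{15}
$$

By (13), and because $\sigma$ and $\omega$ have the same law, $D=D_1+D_2$, where

$$
D_1=\mathbb E\{\varphi_\sigma(0)\,\chi_{\sigma'}\otimes\varphi_\sigma^{\otimes\nu}\},
\qquad
D_2=\mathbb E\big[\chi_\omega\otimes\{f_\theta(0)f_\theta^{\otimes\nu}-\varphi_\omega(0)\varphi_\omega^{\otimes\nu}\}\big].
$$

The Cauchy–Schwarz inequality gives

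$$
\int\frac{D_2^2}{q_0}\le\mathbb E\bigg[\int\frac{\chi_\omega^2}{f_\theta}\int\frac{\{f_\theta(0)f_\theta^{\otimes\nu}-\varphi_\omega(0)\varphi_\omega^{\otimes\nu}\}^2}{f_\theta^{\otimes\nu}}\bigg].
$$

The first inner integral is bounded. The second is at most $C\alpha$, because $|f_\theta(0)-\varphi_\omega(0)|\le C\alpha$ and

$$
\int\frac{(\varphi_\omega^{\otimes\nu}-f_\theta^{\otimes\nu})^2}{f_\theta^{\otimes\nu}}\le(1-3\alpha)^{-\nu}-1\le C\alpha .
$$

Thus $\int D_2^2/q_0\le C\alpha\le CJ$.

**Step 3: the main term.** Put $\bar q=\int\varphi_{\sigma'}^{\otimes n}\,G(d\sigma')$, so that $q_0\ge\bar q/8$. If $\nu=0$, then $|D_1|\le C(\mathbb E\sigma^{-1})\bar q$, which gives (15).

Let $\nu\ge1$ and put $x=|y_{-1}|_\infty/a_0$. For $\sigma\le\sigma'$, the shape of $\varphi$ implies

$$
\varphi_\sigma^{\otimes\nu}(y_{-1})\le(\sigma'/\sigma)^\nu\,\varphi_{\sigma'}^{\otimes\nu}(y_{-1})\,\mathbf 1(\sigma\ge x).
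$$

Inserting (12), we get

$$
|D_1(y)|\le C\int\varphi_{\sigma'}^{\otimes n}(y)\,Z(x,\sigma')\,G(d\sigma'),
\qquad
Z(x,\sigma')=\int_{[x,\sigma']}\frac{u^{-\nu-1}}{\Lambda_\nu(u)}\,G(du).
$$

Under $\varphi_{\sigma'}$, each $|y_j|/(a_0\sigma')$ has a bounded density on $[0,1]$. The Cauchy–Schwarz inequality therefore gives

$$
\int D_1^2/\bar q\le C\,\mathbb EZ(\omega U,\omega)^2,\qquad\omega\sim G .
$$

For $v\ge x$ we have $\mathbb P(\omega\ge v\mid\omega U=x)=\Lambda_\nu(v)/\Lambda_\nu(x)$. Write $Z^2$ as a double integral and order its two variables. Then

$$
\begin{aligned}
\mathbb E\{Z(x,\omega)^2\mid\omega U=x\}
&\le\frac2{\Lambda_\nu(x)}\int_{u\ge x}\frac{u^{-\nu-1}}{\Lambda_\nu(u)}\int_{v\ge u}v^{-\nu-1}\,G(dv)\,G(du)\\
&=\frac2{\Lambda_\nu(x)}\int_{u\ge x}h(u)\,u^{-\nu-1}\,G(du)\;\le\;2h(x)^2 ,
\end{aligned}
$$

since $h$ is nonincreasing. Hence $\mathbb EZ(\omega U,\omega)^2\le2J$. This proves (15) and (11).

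**Step 4: Fano's inequality.** For $p\ge4s$ there is a set $\Omega\subset\{0,1\}^p$ of vectors with $s$ ones, pairwise Hamming distance at least $s/2$, and $\log|\Omega|\ge cs\log(p/s)$ (Massart, 2007, Lemma 4.10). For estimation, draw $\beta$ uniformly from $c'\sqrt{\log(p/s)/\mathcal J_n}\;\Omega$. For support recovery, draw it uniformly from the $p$ coordinate vectors multiplied by $c'\sqrt{\log p/\mathcal J_n}$.

When $n\le3$, the bound $\mathcal J_n\ge N/\kappa^2$ and the condition on $N$ give $|\beta|_1\le c\kappa^{-15}$, so (11) applies. Fano's inequality bounds the probability of identifying $\beta$ by $\{\max_\beta\mathrm{KL}(Q_\beta\|Q_0)+\log2\}$ divided by the logarithm of the number of candidates. This is at most $1/4$ for small $c'$ and $p\ge Cs$. The separation of $\Omega$ turns failure of identification into the stated estimation error. This proves the theorem for $n\ge4$.

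For $n\le3$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) shows that the random profile $(\omega_1,\dots,\omega_m)$ lies in $\mathcal N(\boldsymbol\sigma)$ with probability at least $1-2e^{-8}$. So some fixed $\beta$ and fixed types, with profile in $\mathcal N(\boldsymbol\sigma)$, have error probability at least $1/2$. Finally, Lemma A.1 gives $|J_\nu(G_{\boldsymbol\sigma'})-J|\le6/\sqrt m\le J/2$ on $\mathcal N(\boldsymbol\sigma)$. ∎

### A.5 Proof of Theorem 4.1

Put $V=\mathbb E\sigma^{-2}$, so that $W/\mathcal J_n=V/J_{n-1}\ge1$. Every law on $[1,\kappa]$ is within Kolmogorov distance $1/m$ of the empirical law of some profile. By Lemma A.1, passing to that profile changes $V$ and $J_{n-1}$ by at most $3/m\le\kappa^{-2}/2$, and hence by a factor of at most two. We may therefore take the supremum over all laws. The case $n\ge4$ is Lemma A.1(2).

**Case $n=1$.** We have $J_0=(\mathbb E\sigma^{-1})^2\ge V/\kappa$. The law with mass $1/\kappa$ at $1$ and the rest at $\kappa$ has $V\ge1/\kappa$ and $J_0\le4/\kappa^2$.

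**Case $n=2$.** Take $\phi(x)=\max\{(1\vee x)^{-1},\kappa^{-1/2}\}$. Then

$$
\mathbb E\{\phi(\sigma U)/\sigma\}\ge\max(V,\kappa^{-1/2}\mathbb E\sigma^{-1}),\qquad\mathbb E\phi(\sigma U)^2\le3\,\mathbb E\sigma^{-1}.
$$

Lemma A.1(1) gives $J_1\ge V/(3\sqrt\kappa)$. The law with mass $\kappa^{-3/2}$ at $1$ and the rest at $\kappa$ has $V\ge\kappa^{-3/2}$ and, by (5), $J_1\le5/\kappa^2$.

**Case $n=3$.** Take $\phi(x)=(1\vee x)^{-1}$. Then $\mathbb E\{\phi(\sigma U)/\sigma\}\ge V$ and $\mathbb E\phi(\sigma U)^2\le(1+2\log\kappa)V$, so $J_2\ge V/(1+2\log\kappa)$.

Conversely, take the density $A\sigma\log(\kappa/\sigma)$ on $[1,\kappa]$, where $A$ is the normalizing constant. For $1\le x\le\kappa$,

$$
\Lambda_2(x)=\tfrac A2\log^2(\kappa/x),\qquad\Lambda_3(x)\le Ax^{-1}\log(\kappa/x).
$$

By (5), $J_2\le A(2+4\log\kappa)$, whereas $V=\frac A2\log^2\kappa$. Thus $V/J_2\gtrsim\log\kappa$. ∎
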